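# Covering strings by contigs: a short NP-completeness proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, de Souza and Wakabayashi proved that the decision version of the Minimum $k$-Contig Problem is $\mathcal{NP}$-complete for every fixed $k\ge 1$, when the alphabet is part of the input, even if no string is a substring of another. We give a short proof of this theorem. It consists of a single reduction, which replaces each edge $uv$ of a cubic graph by the strings $u^kv^ku^k$ and $v^ku^kv^k$. With longer strings, the same proof works over a two-letter alphabet and for the version with reverse complements.

**Key words:** *Fragment Assembly, Overlap Graphs, Hamiltonian Paths, NP-completeness.*

## 1 Introduction

Fix an integer $k\ge1$ and consider a finite collection $\mathcal C$ of strings over an alphabet $\Sigma$. An *overlap* from a string $s$ to a string $t$ is a nonempty suffix of $s$ that is also a prefix of $t$. We write $s\to t$ if there is such an overlap of length at least $k$. For a character $a$, the string formed by $j$ copies of $a$ is written $a^j$.

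A *skeleton* is a sequence $\langle s_1,\dots,s_m\rangle$ of members of $\mathcal C$, none used twice, such that for each $i<m$ we have $s_i\to s_{i+1}$ and neither of these two strings is a substring of the other. Merging consecutive strings along overlaps of length at least $k$ produces a *$k$-contig*. This contig *covers* the members of $\mathcal C$ that are substrings of some $s_i$.

The *Minimum $k$-Contig Problem* (MkCP) asks for as few $k$-contigs as possible that cover each member of $\mathcal C$ exactly once. In its decision version, DMkCP, the input also includes an integer $p$, and the question is whether at most $p$ contigs suffice.

Ferreira, de Souza and Wakabayashi [FSW02] introduced the problem as a model for assembling DNA fragments. They proved that DMkCP is $\mathcal{NP}$-complete for every $k\geq 1$, over an unbounded alphabet, even if no input string contains another. Their proof realizes a given bipartite directed graph of maximum degree 3 by overlaps of strings. The arcs are split into three matchings, the strings are built in three rounds, and a case analysis excludes unwanted overlaps. This settles $k=1$, and two further reductions pass from $k$ to $2k$ and to $2k-1$.

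Braga and Meidanis [BM02] showed that every directed graph can be realized by overlaps, with strings of length exponential in the maximum degree. Chikhi, Medvedev, Milanič and Raskhodnikova [CMMR16] generalized their construction. These results also yield the hardness, and they too require a decomposition of the arcs, successive relabellings, and a proof that the relabellings create no unwanted overlaps.

In this paper we avoid realizing a prescribed graph. Our strings are given by one formula, valid for all $k$, and their overlaps are determined by inspecting two characters. No decomposition, relabelling or induction is needed.

Several ingredients have earlier sources. Strings of the form $aba$ appear in the gadgets of Gallant, Maier and Storer [GMS80] for the shortest superstring problem. Characters are repeated to raise the overlap threshold in [FSW02]. The overlap graph of our strings turns out to be a cubic graph with each node replaced by a triangle, that is, the line graph of its subdivision. It is a standard fact that this replacement preserves Hamiltonicity, and we prove the version we need. The study of Hamiltonian line graphs goes back to Harary and Nash-Williams [HN65], and Bertossi [B81] proved the Hamiltonian Path Problem hard on line graphs. Our contribution is to observe that these particular graphs have an immediate description by overlaps, and that this is enough for the full theorem.

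## 2 The problem in terms of graphs

The *overlap graph* of $\mathcal C$ has the members of $\mathcal C$ as nodes, with an arc from $s$ to another member $t$ whenever $s\to t$. In [FSW02], a string contained in another one is called a *Steiner node*.

All our instances consist of distinct strings of equal length. They therefore have no Steiner nodes, and a contig covers exactly the strings in its skeleton. Such an instance can be covered by one $k$-contig if and only if its strings can be listed, each exactly once, so that $s\to t$ whenever $t$ immediately follows $s$. We call such a list a *chain*.

A graph is *cubic* if it is simple and undirected and all its nodes have degree 3. The only result we quote is the following classical one.

**Fact 2.1** ([GJT76]; see [GJ79, Problem GT39]) *It is $\mathcal{NP}$-complete to decide whether a cubic graph has a Hamiltonian path.*

The proof in [FSW02] starts from the corresponding fact for directed graphs of maximum degree 3.

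## 3 $\mathcal{NP}$-completeness of DMkCP

Let $G=(V,E)$ be a cubic graph and take $V$ as the alphabet. For every ordered pair $(u,v)$ of adjacent nodes, put
$$[u,v]:=u^k\,v^k\,u^k .$$
Let $\mathcal C(G)$ be the collection of these strings. They are distinct and have length $3k$. We call $u$ the *owner* of $[u,v]$, so each node owns three strings.

**Lemma 3.1** *For strings $[u,v]$ and $[x,y]$ in $\mathcal C(G)$,*
$$[u,v]\to[x,y]\quad\text{if and only if}\quad x=u\ \text{ or }\ (x,y)=(v,u).\qquad(*)$$

**Proof.** If $x=u$, then $u^k$ is an overlap. If $(x,y)=(v,u)$, then $v^ku^k$ is an overlap.

Conversely, an overlap begins with $x$, ends with $u$, and occurs in both strings. Hence $x\in\{u,v\}$ and $u\in\{x,y\}$. If $x\ne u$, this forces $x=v$ and $y=u$. □

**Example:** Let $k=1$ and let $G$ be the complete graph on $\{a,b,c,d\}$. The Hamiltonian path $a,b,c,d$ corresponds to the following chain, in which the bars mark the changes of owner:
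$$aca,\ ada,\ aba\ \mid\ bab,\ bdb,\ bcb\ \mid\ cbc,\ cac,\ cdc\ \mid\ dcd,\ dad,\ dbd .$$

**Theorem 3.2** *For every fixed $k\ge1$, DMkCP is $\mathcal{NP}$-complete when the alphabet is part of the input. This holds even if $p=1$ and the strings are distinct and of length $3k$, so that there are no Steiner nodes.*

**Proof.** The problem is in $\mathcal{NP}$, since the skeletons of a solution use each string at most once and can be checked in polynomial time. The collection $\mathcal C(G)$ is computable from $G$ in polynomial time. By Fact 2.1, it suffices to show that $G$ has a Hamiltonian path if and only if $\mathcal C(G)$ has a chain.

Let $v_1,\dots,v_n$ be a Hamiltonian path. List the strings owned by $v_1$, then those owned by $v_2$, and so on. Within the group of $v_i$, put $[v_i,v_{i-1}]$ first if $i>1$, and put $[v_i,v_{i+1}]$ last if $i<n$. By $(*)$, this list is a chain.

Conversely, take a chain and cut it into maximal runs of strings with the same owner. Let $u_1,\dots,u_m$ be the owners of the successive runs. By $(*)$, for each $i<m$, run $i$ ends with $[u_i,u_{i+1}]$ and run $i+1$ begins with $[u_{i+1},u_i]$. Thus $u_1,\dots,u_m$ is a walk in $G$, and it visits every node.

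A run other than the first and the last cannot consist of a single string $[u,v]$, for then $[v,u]$ would come both before and after it. Since a node owns only three strings, it owns at most one such run. Hence $u_2,\dots,u_{m-1}$ are distinct.

Now delete the first term of the walk if that node occurs again later. Then delete the last term if that node occurs earlier in what remains. The result is a Hamiltonian path of $G$. □

## 4 Two-letter alphabets and reverse complements

The remark following the $\mathcal{NP}$-completeness theorem in [FSW02] points out that its proof does not give hardness for every $k$ over a fixed alphabet. Binary recodings that preserve overlaps are known from [BM02]. For our strings, a standard code with a start marker suffices.

**Corollary 4.1** *For every fixed $k\ge1$, DMkCP is $\mathcal{NP}$-complete over the alphabet $\{\mathtt A,\mathtt C\}$. This holds even if $p=1$ and the strings are distinct and of equal length, where the length may depend on the instance.*

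**Proof.** Let $G$ be a cubic graph with $V=\{1,\dots,n\}$. Associate with each node $u$ the *block*
$$B_u:=\mathtt{AA}\,\mathtt C^{\,u}\,\mathtt A\,\mathtt C^{\,n+k-u},$$
and redefine $[u,v]:=B_uB_vB_u$. The blocks are distinct and have the same length $n+k+3$. So the new strings are distinct, of equal length, and computable in polynomial time. The proof of Theorem 3.2 applies to them once we check $(*)$.

The "if" part holds with the overlaps $B_u$ and $B_vB_u$.

For the converse, note that in a concatenation of blocks the substring $\mathtt{AA}$ occurs only at the start of a block. An overlap from $[u,v]$ to $[x,y]$ begins with $\mathtt A$ and ends with $\mathtt C$, so it has length at least 2 and begins with $\mathtt{AA}$. It therefore starts at a block boundary of $[u,v]$. As the blocks have equal length, it consists of whole blocks in both strings. Its first block is $B_x$ and its last block is $B_u$. Hence $x\in\{u,v\}$ and $u\in\{x,y\}$, and $(*)$ follows as before. □

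The *reverse complement* $\bar s$ of a string $s$ over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ is $s$ read backwards, with $\mathtt A\leftrightarrow\mathtt T$ and $\mathtt C\leftrightarrow\mathtt G$ interchanged. In the problem MkCP$^r$ of [FSW02], skeletons may also use reverse complements, and for each $s\in\mathcal C$ one has to cover either $s$ or $\bar s$.

**Corollary 4.2** *For every fixed $k\ge1$, the decision version of MkCP$^r$ is $\mathcal{NP}$-complete, even if $p=1$ and there are no Steiner nodes.*

**Proof.** Membership in $\mathcal{NP}$ follows as before. Take an instance $\mathcal C$ of Corollary 4.1. Its reverse complements form a collection $\overline{\mathcal C}$ over $\{\mathtt G,\mathtt T\}$, so there are no overlaps or containments between $\mathcal C$ and $\overline{\mathcal C}$. A solution with one contig is therefore a chain of $\mathcal C$ or a chain of $\overline{\mathcal C}$. Since $s\to t$ if and only if $\bar t\to\bar s$, one of these collections has a chain exactly when the other does. Thus allowing reverse complements does not change the answer. □

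## 5 Conclusions

The hardness of MkCP follows from the overlap rule $(*)$ and from the fact that three strings cannot fill two runs of length at least two. Only the verification of $(*)$ depends on how the nodes are spelled. For this reason one argument handles every value of $k$, over both unbounded and two-letter alphabets. The argument does not reprove the realization theorems of [FSW02], [BM02] and [CMMR16]. It shows that the hardness result does not need them.
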